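# Differentially-Private Counting of Polyhedral Regions Is No Harder than Counting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many location services hold a region for each user, such as a neighbourhood, a route or a volume in space-time, and analysts ask how many of these regions meet a query region. Private Euler histograms answer such queries for convex regions of bounded diameter on a fixed grid. We remove the grid, the diameter bound and convexity, and determine the optimal error exponent. Let $N$ users each hold a polyhedral region of bounded complexity in $\mathbb R^d$. We release an $\epsilon$-differentially-private synthetic dataset that answers all such polyhedral queries with error $\epsilon^{-1}(\epsilon N)^{1/2-1/(2d)+\xi}$, for any fixed $\xi>0$, up to a factor logarithmic in the number of possible records. Apart from $\xi$, this exponent is necessary even when every region is a point. For curved semialgebraic regions and queries we obtain the exponent $1/2-1/(4d-2)+\xi$, whatever their degree. The key step is a general way to remove duplicate counts from hierarchical polynomial partitions at polylogarithmic cost. It also counts the intersecting pairs among $n$ simplices in $\mathbb R^d$ in expected time $O(n^{2d/(d+1)+\xi})$, which is the exponent of Hopcroft's problem for points and hyperplanes.

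**Keywords:** Differential Privacy · Spatial Regions · Duplicate Counting · Discrepancy · Polynomial Partitioning

## 1 Introduction

A user's location is often better described by a region than by a point. A retailer may want to know how many customers' home ranges reach a proposed catchment. An airspace planner may want to know how many flight corridors enter a restricted volume during some period, which is a question in four dimensions. Both are range queries over regions, and both concern sensitive data.

Fanaeepour and Rubinstein [16] introduced this problem to differential privacy and identified its main obstacle, *duplicate counting*. A region meets many cells of a spatial index, so the sum of the cell counts is not the number of users. They corrected the sum with the Euler characteristic, perturbed the counts, and post-processed them to resemble unperturbed data. Their method needs convex regions and grid-aligned queries. Its noise grows with the square of the ratio of region diameter to cell width, so its guarantee disappears as the resolution increases.

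Point data does not have this difficulty. For $N$ points in $\mathbb R^d$ and halfspace queries, the private error is governed by the discrepancy bound $N^{1/2-1/(2d)}$ [24]. One can apply that theory to regions by viewing each region as a point in a parameter space. The dimension $d$ is then replaced by a number of parameters, which is about $d^2/4$ for simplices and unbounded for curved shapes. We ask whether regions really are harder to count than points.

For polyhedral regions we show that they are not. We partition the space in which regions touch, rather than the space in which they are described. A region and a query may then share many cells, and we give the pair to the first cell they share. Applied at every level of a tree, this rule seems to multiply the number of counters by a large constant per level, which would destroy the bound. However, the decisions along one branch depend on only $O(\log N)$ semialgebraic tests in a bounded number of variables. Such tests have only polylogarithmically many joint outcomes.

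**Contributions.** Throughout, $\xi>0$ is an arbitrarily small constant.

- We prove that $n$ polyhedral regions in $\mathbb R^d$ have discrepancy $O(n^{1/2-1/(2d)+\xi})$ with respect to intersection with polyhedral queries (Theorem 1).
- We obtain a purely private release of synthetic regions with this error exponent, which is optimal in every dimension $d\ge2$ (Theorems 3 and 4). In the plane the users' regions may also be curved.
- When both regions and queries are curved, we obtain the exponent $1/2-1/(4d-2)+\xi$, independently of their degree. We do not know whether this is optimal.
- Without privacy, the same histogram counts exactly, with storage $O(n^{2d/(d+1)+\xi})$ and query time $O(n^{(d-1)/(d+1)+\xi})$ in the polyhedral case (Theorem 2). This matches the semigroup lower bound for points, up to $\xi$.

## 2 Related Work

Euler histograms are due to Beigel and Tanin [7], and were released privately in [16]. General mechanisms ignore geometry and achieve error $\sqrt{N/\epsilon}$ up to logarithms. See Hardt and Rothblum [19] for approximate privacy and Fitzsimons [17] for pure privacy.

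Muthukrishnan and Nikolov [24] connected private range counting to discrepancy. Nikolov, Talwar and Zhang [25] extended the connection to small databases over large universes, and Nikolov, Tang and Ullman [26] gave an online counterpart. Our privacy step is an instance of this principle, which we prove in the form that we need. It combines small-database nets [8], the exponential mechanism [23] and an inverse-sensitivity score [4]. Our main contribution is the geometry that supplies the discrepancy bound.

The standard methods give discrepancy exponent $1/2-1/(2g)$ for tests with $g$ parameters [21]. Intersection of simplices reduces to orientation tests between flats, for which $g=\lfloor(d+1)^2/4\rfloor$. Table 1 compares the resulting exponents with ours. For planar polygons they coincide.

**Table 1.** Exponent of $N$ in the error, omitting $\xi$.

| Regions and queries | Parameter-space method | This work | Lower bound |
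|---|---|---|---|
| Polyhedral, $d=3$ | $3/8$ | $1/3$ | $1/3$ |
| Polyhedral, $d=4$ | $5/12$ | $3/8$ | $3/8$ |
| Polyhedral, any $d$ | $1/2-\Theta(d^{-2})$ | $1/2-1/(2d)$ | $1/2-1/(2d)$ |
| Curved, $d=2$ | tends to $1/2$ with the degree | $1/3$ | $1/4$ |
| Curved, any $d$ | tends to $1/2$ with the degree | $1/2-1/(4d-2)$ | $1/2-1/(2d)$ |

The closest techniques come from intersection searching. Ezra and Sharir [14, 15] and Agarwal et al. [1] use polynomial partitions of the ambient space in three and four dimensions, and we borrow this idea. In $\mathbb R^4$, [15] obtains time exponent $13/8$ for segments against tetrahedra, and $12/7$ for triangles against triangles and for collision detection. Theorem 2 gives $8/5$ for all such pairs of bounded shapes.

Lifting curves by their tangent directions appears in Sharir and Zahl [27]. Chan, Cheng and Zheng [9] count the intersection *points* of planar algebraic arcs in time $O(n^{3/2+\xi})$. Our planar bound is the same, but counts each intersecting *pair* once. Assigning a pair to one designated cell is familiar from spatial joins [12]. To our knowledge, what is new is that this can be done on aggregated counts, throughout a polynomial partition hierarchy, at polylogarithmic cost.

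## 3 Preliminaries

### 3.1 Semialgebraic Partitions

The *complexity* of a semialgebraic set bounds the number and degrees of the polynomials that describe it. By quantifier elimination, a first-order formula of bounded size defines a set of bounded complexity [6]. We write $Z(P)$ for the zero set of $P$.

**Fact 1** (Guth [18]; Agarwal et al. [2]; Barone and Basu [5]). *Take $n$ semialgebraic sets in $\mathbb R^t$ of complexity at most $c$ and dimension at most $a$, and let $D\ge2$ be a power of two. There is a nonzero polynomial $P$, and a partition of $\mathbb R^t\setminus Z(P)$ into at most $D^t$ open cells of complexity bounded in terms of $t$ and $D$, such that:*

1. *each cell meets at most $CD^{a-t}n$ of the sets;*
2. *any semialgebraic set of complexity at most $c$ and dimension at most $g$ meets at most $CD^g$ cells.*

*Here $C\ge1$ depends only on $c$ and $t$. For fixed $D$, such a partition is found in $O(n)$ expected time, by computing one from $O(1)$ randomly sampled sets and verifying it.*

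**Fact 2** (cylindrical algebraic decomposition [6]). *Any $s\ge2$ polynomials of bounded degree in a bounded number of variables have $s^{O(1)}$ sign patterns. There are $s^{O(1)}$ disjoint, open, connected sets, called chambers, on each of which all the signs are constant. The points outside the chambers lie in the zero set of a nonzero polynomial of degree $s^{O(1)}$. A point is located by $s^{O(1)}$ tests, each involving $O(1)$ of the polynomials.*

### 3.2 Discrepancy

The discrepancy of a matrix $\mathbf M$ is $\min_\chi\|\mathbf M\chi\|_\infty$ over vectors $\chi$ of signs. The norm $\gamma_2(\mathbf M)$ is the minimum, over factorisations $\mathbf M=\mathbf S\mathbf T$, of the largest Euclidean row norm of $\mathbf S$ times the largest Euclidean column norm of $\mathbf T$.

**Fact 3** [22]. *A matrix $\mathbf M$ with $s$ rows has discrepancy $O(\gamma_2(\mathbf M)\sqrt{\log 2s})$.*

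**Fact 4** [3, 11]. *Suppose that $n$ points of $\mathbb R^d$ have mutual distances between $1$ and $O(n^{1/d})$. For every colouring of them by signs, the sum over some halfspace has absolute value $\Omega(n^{1/2-1/(2d)})$.*

### 3.3 Differential Privacy

Databases of $N$ records are *neighbours* if one arises from the other by replacing a record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*differentially private* if
$$\Pr[\mathcal M(h)\in E]\le e^\epsilon\Pr[\mathcal M(h')\in E]+\delta$$
for all neighbours $h,h'$ and events $E$. It is $\epsilon$-*differentially private* if this holds with $\delta=0$.

Privacy parameters add under adaptive composition and are preserved by post-processing. Replacing $\kappa$ records gives parameters $(\kappa\epsilon,\kappa e^{\kappa\epsilon}\delta)$ [13]. If a score $\rho(w)$ changes by at most $\Delta$ between neighbours, then sampling $w$ with probability proportional to $\exp(-\epsilon\rho(w)/(2\Delta))$ is $\epsilon$-differentially private [23].

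## 4 Problem Statement

Following [16], we call a user's region a *body*.

**Problem 1.** Given $N$ bodies in $\mathbb R^d$, release once a private summary from which the number of bodies meeting any query region can be estimated.

### 4.1 Evaluation Metrics

We use the four criteria of [16].

- **P1. Utility.** The error is the largest absolute error over all queries.
- **P2. Privacy.** The entire release is $\epsilon$-differentially private.
- **P3. Consistency.** The answers are the true counts of some collection of bodies.
- **P4. Covertness.** The answers are consistent, non-negative integers.

### 4.2 Assumptions

Fix $d\ge2$ and $k\ge d+1$.

**A1. Bounded complexity.** Every body and query is a union of between $1$ and $k$ nonempty *pieces*. In a *polyhedral* region the pieces are closed simplices of any dimensions. In a *curved* region they are bounded sets $\{f_1\ge0,\dots,f_k\ge0\}$, where the $f_i$ are polynomials of degree at most $k$.

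**A2. Finite records.** For private release, bodies come from a public finite universe $\mathcal U$. For example, $B$-bit coordinates give $\log|\mathcal U|=O(B)$. Some such restriction is necessary even for points on a line [8]. Queries may have arbitrary real coordinates.

Regions may be large, thin, non-convex or disconnected. We treat three settings, each with an *effective dimension* $t$.

| Setting | Bodies | Queries | $t$ |
|---|---|---|---|
| S1 | polyhedral in $\mathbb R^d$ | polyhedral | $d$ |
| S2 | curved in $\mathbb R^2$ | polyhedral | $2$ |
| S3 | curved in $\mathbb R^d$ | curved | $2d-1$ |

Put $\theta=1/2-1/(2t)$. Implied constants may depend on $d$, $k$ and $\xi$. The notation $O^*(\cdot)$ hides a factor $O(n^\xi)$, for any fixed $\xi>0$.

## 5 Algorithms and Analysis

The construction has four parts:

- *Lift* associates with each region a few subsets of $\mathbb R^t$ that detect contact.
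- *Partition* builds a hierarchical histogram on these sets.
- *Count* answers a query from the histogram without duplicates.
- *Refine* releases private synthetic bodies.

The first three are not private. They establish a discrepancy bound for every collection of $n$ bodies, and *Refine* uses only that bound.

### 5.1 Algorithm: Lift

We first describe regions by parameters. A polyhedral parameter lists $d+1$ vertices for each of $k$ simplices. It is *regular* if all these simplices are full-dimensional.

A curved parameter lists, for each of $k$ pieces, the coefficients of $f_1,\dots,f_k$ and a bounding constraint $f_0(z)=r-\|z-z_0\|^2\ge0$. It is *regular* if, at every point of each piece, the gradients of that piece's vanishing constraints are linearly independent.

Let $\Omega\subset\mathbb R^p$ and $\Omega'\subset\mathbb R^q$ be the regular parameters of bodies and of queries. These sets are semialgebraic, open and dense. In the curved case, openness follows from compactness of the pieces, and density from Sard's theorem applied to the constant terms. Rigid motions act continuously on both sets. Define $M:\Omega\times\Omega'\to\{0,1\}$ by $M(x,y)=1$ exactly when the two regions meet.

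**Lemma 1.** *For every region $K$ and $\eta>0$, there is a nonempty open set of regular parameters whose regions contain $K$ and lie within distance $\eta$ of $K$.*

*Proof.* Repeat pieces until there are $k$. Given a simplex, add vertices near an existing vertex until it is full-dimensional, then dilate it slightly about its centroid. The original simplex is now in the interior, so all nearby parameters are suitable.

Given a curved piece, choose a bounding ball that contains it in its interior, and add a small $\kappa>0$ to $f_1,\dots,f_k$. Every nearby parameter describes a set that contains the piece. That set lies in the part of a fixed larger closed ball where the original $f_i$ are all at least $-2\kappa$. These compact sets decrease to the piece as $\kappa\to0$. Finally, regular parameters are open and dense. ∎

Given finitely many bodies and queries, take $2\eta$ smaller than the distance between any disjoint body and query. Lemma 1 then lets us replace each region by any parameter in an open set, without changing any answer. We choose body parameters $X=\{x_1,\dots,x_n\}$ whose coordinates are algebraically independent over $\mathbb Q$. Query parameters will be chosen later.

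**Definition 1.** A *witness of type $(a,b)$*, where $a+b=t-1$, consists of semialgebraic families $A_x\subset\mathbb R^t$ for $x\in\Omega$, and $B_y\subset\mathbb R^t$ for $y\in\Omega'$, with $\dim A_x\le a$ and $\dim B_y\le b$. It *fires* at $(x,y)$ if $A_x\cap B_y\ne\emptyset$. We require that, whenever it fires somewhere in an open set $O\subset\Omega\times\Omega'$,
$$\bigcup_{(x,y)\in O}(A_x\cap B_y)\quad\text{has nonempty interior.}\tag{1}$$

**Lemma 2.** *In each setting there are $m=O(1)$ pairs of witnesses $(W_i^0,W_i^1)$ with the following property. If $M$ is not locally constant at $(x,y)$, then for some $i$ both $W_i^0$ and $W_i^1$ fire at $(x,y)$. In S1 and S3 their types have the form $(a_i,b_i)$ and $(b_i,a_i)$.*

*Proof.* Our witnesses consist of points, of hyperplanes, or of pairs $(z,H)$ in which $H$ is a hyperplane through $z$. The last two spaces are each covered by $d$ charts, obtained by scaling one coordinate of the normal to $1$. These charts are copies of $\mathbb R^d$ and $\mathbb R^{2d-1}$ respectively.

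Rigid motions act transitively on all three spaces, and motions near the identity carry any element over a neighbourhood of itself. All our constructions commute with rigid motions. Moving the body and the query together therefore gives (1).

*Setting S1.* Take one pair of witnesses for each $a,b\ge0$ with $a+b=d-1$ and each chart of hyperplanes.

- In $W^0$, the set $A_x$ is the union of the $a$-faces of the simplices of $x$, and $B_y$ is the union of the $b$-faces of those of $y$. The type is $(a,b)$.
- In $W^1$, the set $A_x$ consists of the hyperplanes in the chart that contain an $a$-face of $x$, and $B_y$ of those that contain a $b$-face of $y$. The type is $(b,a)$.

Two simplices that are disjoint stay so under small perturbations, and the same holds for two whose interiors meet. So if $M$ is not locally constant, some body simplex $K$ and query simplex $Q$ meet but have disjoint interiors. Let $H$ be a separating hyperplane and $z$ a vertex of $K\cap Q$. Let $F$ and $G$ be the faces of $K$ and $Q$ that contain $z$ in their relative interiors.

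Both faces lie in $H$. Their affine hulls meet only at $z$, since otherwise $K\cap Q$ would contain an open segment through $z$. Hence $\dim F+\dim G\le d-1$. Put $a=\dim F$ and enlarge $G$ to a face of dimension $b=d-1-a$. The two faces meet, so $W^0$ fires. Together they span at most $d-1$ dimensions, so $W^1$ fires in some chart.

*Setting S3.* Let $\Lambda_x$ be the set of pairs $(z,H)$ in which $z$ lies in a piece of $x$, and the normal of $H$ is a nonzero linear combination of the gradients of that piece's constraints vanishing at $z$. When $j$ constraints vanish, regularity confines $z$ to a manifold of dimension $d-j$, and $H$ has $j-1$ degrees of freedom. Thus $\dim\Lambda_x\le d-1$. For each chart, let both witnesses be the restriction of $(\Lambda_x,\Lambda_y)$ to that chart.

For a body piece with constraints $f_i$ and a query piece with constraints $g_l$, put
$$\Phi=\max_z\min_{i,l}\{f_i(z),g_l(z)\}.$$
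Because of $f_0$, the maximum is attained and is continuous in the parameters. The pieces meet exactly when $\Phi\ge0$. So if $M$ is not locally constant, then $\Phi=0$ for some pair of pieces.

At a maximiser $z$, no direction has positive derivative for all the vanishing constraints. Gordan's theorem gives non-negative coefficients, not all zero and supported on those constraints, such that
$$\sum_i\alpha_i\nabla f_i(z)=-\sum_l\alpha'_l\nabla g_l(z).$$
By regularity this common vector is nonzero. It determines a pair $(z,H)\in\Lambda_x\cap\Lambda_y$.

*Setting S2.* Describe each query triangle by its barycentric coordinates $g_l\ge0$. The preceding argument gives $(z,H)\in\Lambda_x$ such that either $z$ is a vertex of a query triangle or $H$ is the line of one of its edges. We use witnesses of type $(1,0)$, each paired with itself. One compares the points occurring in $\Lambda_x$ with the query vertices. The others, one per chart, compare the lines occurring in $\Lambda_x$ with the query edge lines. ∎

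### 5.2 Algorithm: Partition

Fix a large constant $D$ and a depth $L\ge2$. Each node $v$ of the histogram carries a *stage* $i\in\{1,\dots,m+1\}$, a *profile* $(\ell_1,\dots,\ell_m)$, and sets $X_v\subset X$ and $Y_v\subset\Omega'$. The root has stage $1$, profile zero, and sets $X$ and $\Omega'$. Nodes with $X_v=\emptyset$ are discarded.

> **Algorithm 1: Partition**, at a node $v$ of stage $i$.
>
> 1. If $i=m+1$, declare $v$ a *cleared leaf* and stop.
> 2. If $\ell_1+\dots+\ell_m=L$, declare $v$ a *residual leaf* and stop.
> 3. Let $(A,B)$ be the witness $W_i^{\,\ell_i\bmod2}$. Apply Fact 1 to the sets $A_x$ with $x\in X_v$, and order the cells.
> 4. For each cell $\sigma$, create a *cell child* of stage $i$ with $\ell_i$ increased by one. Its sets are $\{x\in X_v:A_x\cap\sigma\ne\emptyset\}$ and $\{y\in Y_v:B_y\cap\sigma\ne\emptyset\}$.
> 5. Create one *pass child* of stage $i+1$, with the same profile and sets as $v$.
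> 6. Recurse on all children.

Next we divide the bodies at each leaf into *classes*. The histogram stores the size of each class and one representative. At a residual leaf, every body forms its own class.

At a cleared leaf $v$, consider the sets
$$\{x\in\Omega:A_x\cap\sigma\ne\emptyset\},$$
one for every cell $\sigma$ of every ancestor of $v$, using that ancestor's witness. There are $O(L)$ such sets. Each has complexity bounded in terms of $d,k,D$, regardless of its depth, because $\sigma$ is a cell of a single partition of $\mathbb R^t$.

Apply Fact 2 to the polynomials that describe these sets and $\Omega$. The chambers inside $\Omega$ are the *body chambers* of $v$. Define the *query chambers* of $v$ in the same way from the sets $B_y$ and $\Omega'$. The members of $X_v$ in one body chamber form a class. A member in no chamber forms its own class.

**Lemma 3.** *A cleared leaf has $L^{O(1)}$ classes.*

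*Proof.* There are $L^{O(1)}$ chambers. The remaining bodies lie in the zero set of a nonzero polynomial of degree $\Delta=L^{O(1)}$. Put $s=\binom{\Delta+p}{p}$, and evaluate the $s$ monomials of degree at most $\Delta$ at $s$ points. The determinant of this matrix is a nonzero integer polynomial in the coordinates of the points. By algebraic independence, it does not vanish on any $s$ distinct members of $X$. Hence fewer than $s$ bodies lie in the zero set. ∎

A *layer* consists of all nodes with a given stage and profile. There are $L^{O(1)}$ layers. Within a layer, every path from the root has the same number $j\le L$ of cell steps, and uses the same sequence of witnesses. Let $(\bar a,\bar b)$ be the sum of the types used in these $j$ steps, so that
$$\bar a+\bar b=(t-1)j.\tag{2}$$

**Lemma 4.** *In a layer, each body belongs to at most $C^jD^{\bar a}$ of the sets $X_v$, and each query belongs to at most $C^jD^{\bar b}$ of the sets $Y_v$. Moreover, $|X_v|\le C^jD^{\bar a-tj}n$. The constant $C$ does not depend on $D$.*

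*Proof.* A cell step of type $(a,b)$ multiplies the three bounds by at most $CD^a$, $CD^b$ and $CD^{a-t}$, by Fact 1. A pass step changes none of them. ∎

We will always have $D^L=O(n)$. By choosing $D$ large in terms of $\xi$, we can therefore ensure that $C^{2L}L^{O(1)}=O^*(1)$.

### 5.3 Algorithm: Count

A body and a query can appear together in many leaves. We choose one of these leaves as follows.

**Definition 2.** A leaf $v$ *owns* $(x,y)\in\Omega\times\Omega'$ if its path from the root obeys this rule at every ancestor: follow the first cell met by both $A_x$ and $B_y$, or follow the pass child if there is no such cell.

If $x\in X$, exactly one leaf $v$ owns $(x,y)$, and then $x\in X_v$ and $y\in Y_v$.

> **Algorithm 2: Count**, for a query $y$.
>
> 1. Traverse the nodes $v$ with $y\in Y_v$.
> 2. At each leaf $v$ reached, consider each class and its representative $x$. Select the class if $v$ owns $(x,y)$ and $M(x,y)=1$.
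> 3. Return the sum of the sizes of the selected classes.

**Utility.** The next lemma shows that a representative speaks for its whole class.

**Lemma 5.** *Let $U$ be a body chamber and $V$ a query chamber of a cleared leaf $v$. If $v$ owns one pair in $U\times V$, then it owns them all, and $M$ is constant on $U\times V$.*

*Proof.* Ownership by $v$ depends only on which cells of the ancestors of $v$ are met by $A_x$ and by $B_y$. This information is constant on $U$ and on $V$, which proves the first claim.

Suppose that $M$ is not constant on $U\times V$. Since this set is connected, $M$ fails to be locally constant at one of its points. By Lemma 2, both witnesses of some stage $i$ fire there.

Let $u$ be the ancestor at which the path to $v$ leaves stage $i$ through a pass child. Let $P$ be the polynomial of its partition. The witness used at $u$ fires in the open set $U\times V$. By (1), some $(x,y)\in U\times V$ has a point of $A_x\cap B_y$ outside $Z(P)$. This point lies in a cell of $u$, so the pair does not follow the pass child. That contradicts ownership by $v$. ∎

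Call $y$ *typical* if it lies in a query chamber of every cleared leaf. Only finitely many algebraic hypersurfaces are excluded. So, once the histogram is built, we may choose every query parameter to be typical.

**Corollary 1.** *For typical $y$, the selected classes partition $\{x\in X:M(x,y)=1\}$.*

*Proof.* A class of $v$ is selected exactly when each of its members $x$ has $M(x,y)=1$ and has $(x,y)$ owned by $v$. If it is not selected, none of its members has both properties. This is immediate for singletons, and follows from Lemma 5 for the other classes. Each pair has exactly one owner. ∎

**Theorem 1.** *In each of S1–S3, let $\mathbf M$ be the intersection matrix whose columns are any $n$ bodies and whose rows are all queries. Both $\gamma_2(\mathbf M)$ and the discrepancy of $\mathbf M$ are $O^*(n^\theta)$.*

*Proof.* The queries that meet a given body form a semialgebraic set of bounded complexity, in the space of all query descriptions. By Fact 2 there are $n^{O(1)}$ distinct rows. Keep one query for each row and apply *Lift*. We may assume that $n$ is large. Build the histogram with
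$$L=\left\lceil\frac{\log n}{t\log D}\right\rceil,$$
so that $D^L=\Theta(n^{1/t})$, and choose typical query parameters.

By Corollary 1, $\mathbf M$ is the sum of one zero-one matrix for each layer of leaves. Each of these matrices records the bodies in the classes that a query selects in that layer.

For a cleared layer, factor the matrix as $\mathbf S\mathbf T$. Here $\mathbf S$ records the classes selected by each query, and $\mathbf T$ records the classes containing each body. By Lemmas 3 and 4, a row of $\mathbf S$ has at most $L^{O(1)}C^jD^{\bar b}$ ones, and a column of $\mathbf T$ has at most $C^jD^{\bar a}$ ones. By (2), the $\gamma_2$ norm is at most
$$L^{O(1)}C^jD^{(t-1)j/2}=O^*(n^\theta).$$

For a residual layer, $j=L$. The number of ones in a row is at most
$$C^LD^{\bar b}\cdot C^LD^{\bar a-tL}n=C^{2L}D^{-L}n=O^*(n^{2\theta}).$$
Taking $\mathbf T$ to be the identity again gives norm $O^*(n^\theta)$.

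The triangle inequality over the $L^{O(1)}$ layers bounds $\gamma_2(\mathbf M)$. Fact 3 then bounds the discrepancy. ∎

**Computational Complexity.** We use the real RAM model, in which a fixed semialgebraic test on a bounded number of inputs takes constant time.

**Theorem 2.** *In S1 and S3, any $n$ bodies can be preprocessed in expected time and storage $O^*(n^{2t/(t+1)})$, so that the number of bodies meeting any query is found exactly in time $O^*(n^{(t-1)/(t+1)})$.*

*Proof.* First suppose that the parameters are chosen as above. Within each stage, the types alternate between $(a_i,b_i)$ and $(b_i,a_i)$. Hence both $\bar a$ and $\bar b$ equal $(t-1)j/2+O(1)$. Take
$$L=\left\lceil\frac{2\log n}{(t+1)\log D}\right\rceil.$$
By Lemma 4, every body and every query belongs to $O^*(n^{(t-1)/(t+1)})$ nodes. A residual leaf contains $O^*(D^{-(t+1)L/2}n)=O^*(1)$ bodies.

By Facts 1 and 2, processing a node takes expected time $|X_v|L^{O(1)}$. Summing over the nodes gives the preprocessing and storage bounds. A query examines $O^*(1)$ classes at each leaf that it reaches, with $O(L)$ tests for each class. This gives the query bound.

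For arbitrary inputs we carry out *Lift* by symbolic perturbation. Make $\eta$ infinitesimal. For each region, choose a parameter interior to the set allowed by Lemma 1, as a semialgebraic function of the region and $\eta$. Add successively smaller infinitesimals to all coordinates, taking the query last.

Each partition is computed from $O(1)$ bodies, and each test in Fact 2 involves $O(1)$ partitions. Every test therefore involves $O(1)$ regions and $O(1)$ infinitesimals, and takes constant time by quantifier elimination. Only finitely many different tests can arise for a given input and query. Their outcomes agree with those on a nonempty open set of small real perturbations. That set contains a choice with algebraically independent body coordinates and a typical query, so the preceding analysis applies. ∎

Running $n$ queries counts all intersecting pairs in expected time $O^*(n^{2d/(d+1)})$ for polyhedral regions, and $O^*(n^{2-1/d})$ for curved ones.

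The histogram only adds the totals of disjoint classes, so it also works with weights in a commutative semigroup. In the semigroup model, Chazelle [10] proved that storage $S$ forces query time $\Omega(n/(S^{1/d}\log n))$ for points and simplex queries. Theorem 2 meets this bound in S1, up to the factor hidden by $O^*$.

### 5.4 Algorithm: Refine

Represent the database by its vector of multiplicities $h\in\mathbb Z_{\ge0}^{\mathcal U}$, with $\|h\|_1=N$. For $g\in\mathbb R^{\mathcal U}$, define the seminorm
$$\|g\|_{\mathcal Q}=\max_Q\Big|\sum_{K\in\mathcal U:\,K\cap Q\ne\emptyset}g_K\Big|\le\|g\|_1.$$
Fix $\tau=\theta+\xi<1$. By Theorem 1, any $n$ bodies have discrepancy $O(n^\tau)$.

For $r>0$ and an integer $s\ge1$, put
$$\mathcal N(r,s)=\{(r/s)u:u\in\mathbb Z^{\mathcal U},\ \|u\|_1\le s\}.$$
This set has at most $(2|\mathcal U|+1)^s$ elements. The following lemma uses the rounding argument of [20].

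**Lemma 6.** *There is a constant $C_1$ such that, whenever $\|g\|_1\le r$, some $w\in\mathcal N(r,s)$ satisfies $\|g-w\|_{\mathcal Q}\le C_1rs^{\tau-1}$.*

*Proof.* Rescale so that $r=s$. We round the positive and negative parts of $g$ separately, without increasing their masses, so assume that $g\ge0$. First round down to multiples of $2^{-J}$, with $J$ large enough that the error is at most $1$.

Suppose that the current entries are multiples of $2^{-j}$, where $j\ge1$. At most $2^js$ of them are odd multiples. Colour those entries by signs $\chi$ with discrepancy $O((2^js)^\tau)$, and reverse all signs if necessary so that $\sum\chi\le0$. Adding $2^{-j}\chi$ gives non-negative multiples of $2^{-(j-1)}$, with no greater mass.

Continue until the entries are integers. The total error is at most $1+\sum_{j\ge1}2^{-j}O((2^js)^\tau)=O(s^\tau)$. ∎

The mechanism keeps an estimate that is accurate except for a remainder of small mass. Each round halves that mass. For a failure probability $\beta\in(0,1)$, set
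$$\lambda=\ln\frac{2|\mathcal U|+1}{\beta},\qquad r_i=2^{1-i}N,\qquad \epsilon_i=\frac{\epsilon}{2i^2},\qquad \sigma_i=\frac{\epsilon_ir_i}{16i\lambda},\qquad s_i=\lfloor\sigma_i\rfloor.$$
Let $T$ be the first index with $s_T=0$. Put $e_0=0$ and $e_i=e_{i-1}+C_1r_is_i^{\tau-1}$ for $1\le i<T$. All these quantities are public.

> **Algorithm 3: Refine.**
>
> 1. Set $u_0=0$.
> 2. For $i=1,\dots,T-1$, give each $w\in\mathcal N(r_i,s_i)$ the score
> $$\rho_i(w)=\min\{\|g\|_1:\|h-u_{i-1}-w-g\|_{\mathcal Q}\le e_i\}.$$
> Sample $w_i$ with probability proportional to $\exp(-\epsilon_i\rho_i(w_i)/4)$, and set $u_i=u_{i-1}+w_i$.
> 3. Release a database $\hat h$ of $N$ bodies from $\mathcal U$ that minimises $\|\hat h-u_{T-1}\|_{\mathcal Q}$.

**Privacy.** Neighbouring databases differ by a vector of $\ell_1$ norm at most $2$. This vector can be absorbed into $g$, so each score changes by at most $2$. Round $i$ is therefore $\epsilon_i$-differentially private, and $\sum_i\epsilon_i<\epsilon$. Step 3 is post-processing.

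**Utility.**

**Lemma 7.** *With probability at least $1-\beta$, we have $\|h-\hat h\|_{\mathcal Q}=O(N^\tau(\lambda/\epsilon)^{1-\tau})$.*

*Proof.* We maintain the following invariant before round $i$:
$$\text{some }g\text{ has }\|g\|_1\le r_i\text{ and }\|h-u_{i-1}-g\|_{\mathcal Q}\le e_{i-1}.$$
It holds for $i=1$ with $g=h$. If it holds for some $i<T$, Lemma 6 supplies a candidate of score zero. The probability of choosing a score greater than $r_i/2$ is then at most
$$(2|\mathcal U|+1)^{s_i}e^{-\epsilon_ir_i/8}\le e^{s_i\lambda-2is_i\lambda}\le e^{-i\lambda}\le(\beta/3)^i.$$
Otherwise the invariant holds for $i+1$. These failure probabilities sum to less than $\beta$.

On success, $\|h-u_{T-1}\|_{\mathcal Q}\le e_{T-1}+r_T$. We have $s_i\ge\sigma_i/2$ for $i<T$, and $\sigma_T<1$. Consequently
$$e_{T-1}+r_T=O\Big(\sum_{i\le T}r_i\sigma_i^{\tau-1}\Big)=O\Big(N^\tau(\lambda/\epsilon)^{1-\tau}\sum_{i\ge1}i^32^{-i\tau}\Big).$$
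The series converges. Since $h$ is a candidate in step 3, that step at most doubles the error. ∎

**Computational Complexity.** *Refine* enumerates exponentially many candidates. It establishes what accuracy is attainable, and we do not claim that it is efficient.

### 5.5 Full Theoretical Analysis

Combining the four parts gives the main result.

**Theorem 3.** *In each of S1–S3, for every $0<\xi<1/2$, $\epsilon>0$ and $\beta\in(0,1)$, there is an $\epsilon$-differentially-private, consistent and covert mechanism for Problem 1. With probability at least $1-\beta$, its error on all queries simultaneously is*
$$O\left(N^{\theta+\xi}\left(\frac{\log(2|\mathcal U|/\beta)}{\epsilon}\right)^{1-\theta-\xi}\right).$$
*Here $\theta=\frac12-\frac1{2d}$ in S1, $\theta=\frac14$ in S2, and $\theta=\frac12-\frac1{4d-2}$ in S3.*

*Proof.* Use *Refine*. Its privacy was proved above, and Lemma 7 bounds its error. Its answers are the exact counts of the released bodies, which gives P3 and P4. ∎

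The exponent is optimal in S1 and S2, even if approximate privacy and inconsistent answers are allowed. The following argument is essentially that of Muthukrishnan and Nikolov [24]. We include it to cover our model and the dependence on $\epsilon$.

**Theorem 4.** *Let $\epsilon\le1$ and $\delta\le\epsilon/100$, and let $\epsilon N$ be sufficiently large. There is a universe of at most $N+1$ points in $\mathbb R^d$ with the following property. Every $(\epsilon,\delta)$-differentially-private mechanism has, on some database and with probability at least $1/20$, error*
$$\Omega\big(\epsilon^{-1}(\epsilon N)^{1/2-1/(2d)}\big)$$
*on simplex queries.*

*Proof.* Put $\kappa=\lceil1/\epsilon\rceil$, and let $G$ be the largest cubical integer grid with $n\le N/\kappa$ points. Then $n=\Theta(\epsilon N)$. For each subset of $G$ cut out by a halfspace, choose a simplex that cuts out the same subset. Choose a further point $o$ outside all these simplices.

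For $b\in\{0,1\}^G$, place $\kappa$ users at each point $z$ with $b_z=1$, and place the remaining users at $o$. Suppose that $b$ and $b'$ differ in at least $n/20$ positions. Fact 4, applied to the support of $b-b'$, shows that their counts differ by at least $2\alpha$ on one of the chosen simplices, where $\alpha=\Omega(\kappa n^{1/2-1/(2d)})$.

Suppose that, on every database, the error is below $\alpha$ with probability greater than $19/20$. Draw $b$ uniformly. Decode the release to a vector $\hat b$ whose counts are nearest to the released answers in maximum norm. Whenever the error is below $\alpha$, fewer than $n/20$ bits are wrong. The expected fraction of wrong bits is therefore less than $1/10$.

On the other hand, flipping one bit replaces $\kappa$ records. So $\hat b$ is $(2,\delta')$-differentially private with respect to each bit, where $\delta'=\kappa e^2\delta\le0.15$. The probability $\pi$ of decoding a given bit wrongly then satisfies $1-\pi\le e^2\pi+\delta'$. This gives $\pi\ge0.85/(1+e^2)>1/10$, a contradiction. ∎

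**Remark.** The bound of [16] does not depend on $N$, and remains preferable when the grid is coarse and the population is large. Theorem 3 covers the complementary regime. Resolution and diameter enter it only through $\log|\mathcal U|$.

## 6 Concluding Remarks

For polyhedral regions of bounded complexity, private range counting has the same optimal error exponent as for points, in every dimension. Convexity, small diameter and grid alignment are unnecessary, and covertness does not change the exponent. The reason is that the decisions which remove duplicates along one branch of a spatial hierarchy have only polylogarithmically many outcomes.

Our results are theoretical, and their constants grow rapidly with $d$ and $k$. Two questions remain. The first is to attain Theorem 3 with a mechanism that runs in time polynomial in $N$ and $\log|\mathcal U|$. The second is to close the gap when both bodies and queries are curved. In the plane, the exponent for that problem now lies between $1/4$ and $1/3$.
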